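\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,enumitem,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}{Question}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Co}{\mathbb C}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\trB}{\operatorname{tr}_{\mathrm B}}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calN}{\mathcal N}
\newcommand{\calM}{\mathcal M}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle#1|}
\newcommand{\dn}[1]{\|#1\|_\diamond}
\newcommand{\hc}{\mathrm{h.c.}}
\newcommand{\Est}{\textsc{Estimate}}
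\setlist[enumerate]{label=\rm(\roman*),itemsep=2pt}

\title{Nearly instance-optimal tomography of quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The optimal query bounds for diamond-norm tomography are expressed through the Kraus rank, which arbitrarily weak noise can make maximal. We give bounds for individual channels in terms of the largest R\'enyi entropy that the channel can exchange with its environment. Let $r_a$ be the exponential of this entropy at order $a$, and let $r_a^\gamma$ be its smoothing at level $\gamma$. The input dimension is $d_1$, the output dimension is $d_2\ge2$, the error $\epsilon$ is below an absolute constant, and $c,C$ are absolute constants.
\begin{itemize}
\item Without quantum memory, the order is $1/3$. One protocol, given no promise, learns every channel from $O(d_1d_2(r_{1/3}^{c\epsilon})^2\log(2d_1)/\epsilon^2)$ queries. Around every channel, learning an $O(\epsilon)$-neighborhood requires $\Omega(d_1d_2(r_{1/3}^{C\epsilon})^2/\epsilon^2)$ queries.
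\item With quantum memory, the same two bounds hold with $r_{1/2}$ in place of $r_{1/3}^2$. Here the lower bound covers all sequential protocols, and it assumes that $r_{1/2}^{C\epsilon}$ exceeds a large constant times $d_1/d_2$.
\end{itemize}
On a ball of radius $(3d_1d_2)^{-3}$, and for $\epsilon\le c(d_1d_2)^{-3}$, the smoothing and the logarithm disappear. The bounds then match up to absolute constants, under the same assumption in the model with memory.
\end{abstract}

\section{Introduction}

In quantum channel tomography, a learner queries an unknown channel $\calE$ from dimension $d_1$ to dimension $d_2$ and must describe it to error $\epsilon$ in diamond norm. An \emph{incoherent} learner measures all its registers after each query. A \emph{coherent} learner may keep quantum memory.

The worst case over channels of Kraus rank at most $r$ is now well understood. Put $D=d_1d_2$. The coherent complexity is $\Theta(Dr/\epsilon^2)$ whenever $rd_2>d_1$ \cite{MB25,CGOYZ26,CO26b}. Chen and Oufkir \cite{CO26} showed that the incoherent complexity is $Dr^2/\epsilon^2$, up to a factor $O(\log(2d_1))$.

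Kraus rank, however, is an unstable parameter. Consider a gate on $q$ qubits, after which each qubit independently suffers a uniformly random nontrivial Pauli error with probability $1\%$. Its Kraus rank is $4^q$, so the bounds above are $2^{4q}$ and $2^{6q}$ at constant error. These are also the bounds for the completely depolarizing channel. Moreover, a worst-case lower bound concerns a specially built family and says nothing about a given device.

\begin{question}\label{q}
Which property of an individual channel determines the number of queries needed to learn it in diamond norm? Can a learner attain that number without knowing the property?
\end{question}

Our answer is a R\'enyi version of the entropy exchange \cite{Sch96}, maximized over inputs. The order of the entropy is $1/3$ for incoherent learners and, away from the boundary $rd_2=d_1$, it is $1/2$ for coherent ones. For the noisy gate above, at constant error, our protocols stop after $O(2^{2.2q})$ and $O(2^{2.1q})$ queries respectively. They are told nothing about the gate or the noise.

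\subsection{Main results}

We assume $d_2\ge2$ throughout. Apply $\calE$ to half of a pure state with reference marginal $\sigma$, and call the joint output $X_\sigma$. Its nonzero eigenvalues are those of the state leaked to the environment.

\begin{definition}[Effective Kraus rank]\label{def:rank}
For $0<a<1$ and $0\le\gamma<1$, let $r_a^\gamma(\calE)$ be the least $R>0$ such that, for every $\sigma$, the nonzero eigenvalues $\lambda_i$ of $X_\sigma$ satisfy
\begin{equation}\label{eq:def}
\sum_i\frac{\lambda_i}{(R\lambda_i+\gamma^{1/(1-a)})^{1-a}}\le1 .
\end{equation}
We write $r_a(\calE)=r_a^0(\calE)=\max_\sigma(\tr X_\sigma^a)^{1/(1-a)}$.
\end{definition}

Each summand is within a factor two of $\min\{\lambda_i/\gamma,\lambda_i^a/R^{1-a}\}$. Smoothing therefore amounts to ignoring small eigenvalues of total mass about $\gamma$.

\begin{theorem}[Upper bounds, from Theorem~\ref{thm:ub}]\label{thm:intro-ub}
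There are an absolute constant $c_1>0$ and an incoherent protocol, depending only on $d_1,d_2$ and $\epsilon\in(0,1]$, with the following guarantee. For every channel $\calE$, with probability at least $2/3$, it returns a channel within diamond distance $\epsilon$ of $\calE$ after
\[
O\!\left(\frac{d_1d_2\;r_{1/3}^{c_1\epsilon}(\calE)^2}{\epsilon^2}\log(2d_1)\right)
\]
queries. A coherent protocol does the same with $r_{1/2}^{c_1\epsilon}(\calE)$ in place of $r_{1/3}^{c_1\epsilon}(\calE)^2$.
\end{theorem}

The lower bounds hold even for a learner that is told $\calE$ and only has to resolve a small perturbation of it. To \emph{learn} a set of channels means to succeed with probability at least $2/3$ on each member.

\begin{theorem}[Lower bounds, from Theorem~\ref{thm:lb}]\label{thm:intro-lb}
There are absolute constants $C_1,C_2$ with the following property. Let $\calE$ be any channel and $0<\epsilon\le1/(2C_1)$. Consider the channels within diamond distance $C_1\epsilon$ of $\calE$ whose Kraus rank is at most that of $\calE$. Learning them to error $\epsilon$ takes
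\[
\Omega\!\left(\frac{d_1d_2\;r_{1/3}^{C_1\epsilon}(\calE)^2}{\epsilon^2}\right)
\]
incoherent queries. If $r_{1/2}^{C_1\epsilon}(\calE)\ge C_2d_1/d_2$, it takes $\Omega(d_1d_2\,r_{1/2}^{C_1\epsilon}(\calE)/\epsilon^2)$ coherent queries.
\end{theorem}

The hard channels can also be required to have effective rank comparable to that of $\calE$; see \eqref{eq:class}. The smoothing levels in the two theorems differ by a constant factor, which corresponds to a constant factor in the error. At high precision this slack vanishes together with the logarithm.

\begin{theorem}[High precision]\label{thm:local}
There is an absolute constant $c>0$ such that, for every channel $\calE$ and $0<\epsilon\le cD^{-3}$, the query complexity of learning the diamond ball of radius $(3D)^{-3}$ around $\calE$ to error $\epsilon$ is
\[
\Theta\!\left(\frac D{\epsilon^2}\max_\sigma\bigl(\tr X_\sigma^{1/3}\bigr)^3\right)\ \text{incoherently},
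\qquad
\Theta\!\left(\frac D{\epsilon^2}\max_\sigma\bigl(\tr X_\sigma^{1/2}\bigr)^2\right)\ \text{coherently}.
\]
The coherent lower bound assumes $r_{1/2}(\calE)\ge4C_2d_1/d_2$. A learner that is not told the ball attains the upper bounds with $O(D^{10})$ additional queries.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Query complexity in units of $d_1d_2/\epsilon^2$, up to a factor $O(\log(2d_1))$. The coherent lower bounds need the assumptions stated in the text.}
\vspace{2mm}
\begin{tabular}{lcc}
\toprule
Model & Worst case over Kraus rank $r$ & Near a given channel (this paper)\\
\midrule
Incoherent & $r^2$ \cite{CO26} & $r_{1/3}^{\Theta(\epsilon)}(\calE)^2$\\[4pt]
Coherent & $r$ \cite{MB25,CGOYZ26,CO26b} & $r_{1/2}^{\Theta(\epsilon)}(\calE)$\\
\bottomrule
\end{tabular}
\end{table}

Lemma~\ref{lem:rank} evaluates the effective rank in two useful cases. First, a channel within $c_1\epsilon/2$ of some channel of Kraus rank $r$ has $r_a^{c_1\epsilon}\le4r$. The general upper bound of \cite{CO26} thus extends to unknown and approximate rank. Second, for fixed $\gamma\in(0,1)$,
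\[
r_a^\gamma(\calE^{\otimes q})=\exp\bigl(qS(\calE)+o(q)\bigr),
\]
where $S(\calE)$ is the maximal von Neumann entropy exchange. Effective ranks are unchanged by composition with unitaries, and the $1\%$ noise above has entropy exchange below $0.097$ bits. This gives the figures in our example.

The maximum over inputs cannot be replaced by the Choi state. For a unit vector $v\in\Co^d$, take the Kraus operators $I-vv^\dagger$ and $d^{-1/2}|i\rangle v^\dagger$, $1\le i\le d$. The Choi state has an eigenvalue $1-1/d$, so it is nearly pure. Yet the input $v$ shows that $r_a^\gamma\ge d/2$ for $\gamma\le1/2$.

\subsection{Overview of techniques}

\textbf{The two exponents.} A heuristic explains the answer. A Kraus operator of weight $\lambda_i$, estimated from $n_i$ samples, contributes about $\sqrt{D\lambda_i/n_i}$ to the error. With memory, every $n_i$ can be of order $n$. Without it, the $n_i$ share a budget of order $n$, as in the Gill--Massar tradeoff \cite{GM00}, and the best split is $n_i\propto\lambda_i^{1/3}$. The difficulty is that the diamond norm ranges over all inputs, and each input has its own spectrum and eigenvectors.

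\medskip\noindent\textbf{Upper bounds.} In each model we build an unbiased estimator of $X=X_\sigma$ whose error is proportional to $(X+s)^aN+N^\dagger(X+s)^a$. Here $s$ is the smallest eigenvalue that we try to resolve, and $N$ is isotropic noise. This is the only step that depends on the model.

We then discard the block of the estimate that belongs to the unresolved eigenvalues and refill it so that its Schur complement vanishes. A well-conditioned congruence makes $X$ block diagonal, and Hansen's inequality carries fractional powers through this congruence. No eigenvalue gap or rank bound is needed. The diamond error is controlled by an operator $H_s(\sigma)$ on the input space, which the same data determine up to constant factors. In particular, the unresolved part of the channel is visible as a failure of trace preservation. The estimate of $H_s(\sigma)$ drives the input update of \cite{CO26} and also tells the protocol when to stop.

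\medskip\noindent\textbf{Lower bounds.} We rotate a Stinespring isometry of $\calE$ by a Gaussian generator, with a separate variance for each Kraus operator. An accurate estimate must correlate with this Gaussian. Integration by parts bounds the correlation by a weighted Fisher information, and the weights treat all spectral scales at once.

For coherent protocols, Fisher information can grow quadratically in the number of queries. We prevent this by adding a small random rotation of the input, which absorbs the component of each derivative that would accumulate. The assumption $r_{1/2}\gg d_1/d_2$ is used only to pay for this rotation.

\subsection{Related work}

\textbf{Channel tomography.} The closest work is \cite{CO26}. From it we take the reconstruction from weighted Choi states, the idea of choosing the input through the complementary channel by matrix exponentiated-gradient updates \cite{TRW05}, and the one-query Fisher calculation. Its Nystr\"om estimator, with the use of the trace deficit to guide the input, is the starting point for ours. That paper assumes a known bound on the exact Kraus rank, measures in unfiltered Haar bases, and proves its lower bound around one channel with nearly flat Choi spectrum. The full-rank incoherent problem was solved in \cite{Ouf23,BGM26}. For coherent tomography, see \cite{MB25,CGOYZ26,CO26b}, and \cite{HKOT23,HLY26} for Heisenberg scaling at $rd_2=d_1$.

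\medskip\noindent\textbf{Instance-dependent bounds.} The form of our result, a truncated quasi-norm with different constants on the two sides, follows Valiant and Valiant's theorem on identity testing \cite{VV17}. Instance-optimal bounds are also known for state certification \cite{CLO22} and high-precision shadow tomography \cite{CGZ26}. The sum $\sum_i\sqrt{p_i}$ is familiar from learning a distribution $p$ \cite{BK13}. For states, Zhao \cite{Zha26} obtains minimax rates over spectral decay classes with nonadaptive single-copy measurements, and Nayak and Zhou \cite{NZ26} determine the rank-dependent rates for bounded joint measurements.

\medskip\noindent\textbf{Tools.} Refining a measurement scale by scale appears in \cite{CHLLS23,FO24}. Our coherent estimator is a Poissonized variant of those based on random purification \cite{TWZ25,PSTW25}; a related Gaussian measurement is used in \cite{NZ26}. The correlation argument is a relative of the van Trees inequality \cite{GL95} and of score attacks \cite{CWZ23}. That derivatives orthogonal to a dilation do not accumulate is standard in metrology \cite{FI08,DM14}.

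\subsection{Discussion}

These results answer Question~\ref{q} for every channel in the incoherent model, and away from the boundary in the coherent model. Under the assumptions of Theorem~\ref{thm:local}, quantum memory saves a factor $\Theta(r_{1/3}^2/r_{1/2})$ near $\calE$. For a flat spectrum this is the factor $r$ found in \cite{CO26}.

Three limitations remain. At general precision we lose $\log(2d_1)$, so for known exact rank our coherent bound is weaker than \cite{MB25,CGOYZ26} by this factor. We do not determine the local coherent complexity when $r_{1/2}=O(d_1/d_2)$. Some assumption is needed in Theorem~\ref{thm:intro-lb}, since unitaries can be learned from $O(D/\epsilon)$ queries \cite{HKOT23}. Finally, our protocols use a reference system, and we make no claim about gate complexity.

\subsection{Organization}

Section~\ref{sec:prelim} develops effective ranks, input design and a noise estimate. Sections~\ref{sec:ub} and~\ref{sec:lb} prove the upper and lower bounds. Each gives its main argument before its technical lemmas.

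\section{Preliminaries}\label{sec:prelim}

The letters $c,C$ denote positive absolute constants that may change between occurrences. We use $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms, and $\|\cdot\|_{L^m}$ for moments of random variables. The notation $M\asymp M'$ means $cM'\preceq M\preceq CM'$, and $M+\hc$ means $M+M^\dagger$. A scalar added to a matrix stands for a multiple of the identity. A \emph{Ginibre} matrix has independent complex Gaussian entries with $\E|G_{ij}|^2=1$.

\subsection{Channels and protocols}

For $K:\mathrm A\to\mathrm B$, put $\kett K=\sum_xK|x\rangle\otimes|x\rangle$. Operators on $\mathrm A$ act on $\mathrm B\otimes\mathrm A$ through the second factor. Thus
\begin{equation}\label{eq:vec}
\kett{K\alpha}=\alpha^{\mathrm T}\kett K,\qquad \trB\kett K\bbra L=(L^\dagger K)^{\mathrm T}.
\end{equation}
The Choi operator $C_\calE=\sum_i\kett{K_i}\bbra{K_i}$ satisfies $\trB C_\calE=I$ and $\|C_\calE\|\le d_2$. For a state $\sigma$ on $\mathrm A$, let
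\[
X_\sigma=\sigma^{1/2}C_\calE\,\sigma^{1/2},\qquad
\Gamma_\sigma=C_\calE^{1/2}\sigma\,C_\calE^{1/2}.
\]
One query on the input $\sigma^{1/2}\kett I$ prepares $X_\sigma$. The two states have the same spectrum, and $\sigma\mapsto\Gamma_\sigma$ is a channel.

Call $\sigma$ \emph{admissible} if $\sigma\succeq I/(3d_1)$. For such $\sigma$, let $\Phi_\sigma(M)$ be the map with Choi operator $\sigma^{-1/2}M\sigma^{-1/2}$, and put $\tau_\sigma(M)=\sigma^{-1/2}(\trB M)\sigma^{-1/2}$. Then $\Phi_\sigma(X_\sigma)=\calE$ and $\tau_\sigma(X_\sigma)=I$. By \cite[Lemma~2.11]{CO26},
\begin{equation}\label{eq:diamond}
-W\preceq M\preceq W\quad\Longrightarrow\quad\dn{\Phi_\sigma(M)}\le\|\tau_\sigma(W)\| .
\end{equation}

An incoherent protocol chooses, from its classical history, an input with an arbitrary reference and a measurement of the joint output. Given the history, the outcome has density $\tr(T_yC_\calE)$ with respect to some measure $\nu$. Here $T_y\succeq0$ and $\nu$ do not depend on $\calE$, and $\int\tr T_y\,d\nu=d_2$ \cite[Sections~2.2 and~4.2]{CO26}. A coherent protocol interleaves its queries with arbitrary operations on an unrestricted quantum memory.

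We treat the models together, taking $a=1/3$ for the incoherent model and $a=1/2$ for the coherent one. Set
\[
b=\frac1{1-a},\qquad k=\frac{1-a}a,\qquad\ell=\max\{1,d_1/d_2\}.
\]
So $(b,k)=(3/2,2)$ in the first model and $(b,k)=(2,1)$ in the second.

\subsection{Effective ranks}

For $s>0$ define
\[
w_s(x)=(1+x/s)^{a-1},\qquad\phi_s(x)=xw_s(x),\qquad\pi(s)=\max_\sigma\tr\phi_s(X_\sigma).
\]
The function $w_s$ is a positive mixture of functions $1/(x+u)$ with $u>0$. Hence $w_s$ is operator decreasing, and $\phi_s$ is operator monotone and concave. For $t\ge1$,
\[
\phi_s(x)\le\min\{x,s^{1-a}x^a\}\le2\phi_s(x),\qquad
\phi_s(tx)\le t\phi_s(x),\qquad w_{ts}\le tw_s .
\]
The function $\pi$ is continuous and increases strictly from $0$ to $1$. For $\gamma>0$, condition \eqref{eq:def} says that $\pi(\gamma^b/R)\le\gamma$. Therefore
\begin{equation}\label{eq:pi}
\pi(\gamma^b/R)\le\gamma\iff R\ge r_a^\gamma(\calE),\qquad\text{with equality at }R=r_a^\gamma(\calE).
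\end{equation}

\begin{lemma}[Properties of the effective rank]\label{lem:rank}
Let $0<\gamma<1$.
\begin{enumerate}
\item We have $w_s(1/\ell)\le\pi(s)$ and $(1-\gamma)\ell\le r_a^\gamma\le r_a\le\operatorname{rank}C_\calE$.
\item If, for every $\sigma$, the $r$ largest eigenvalues of $X_\sigma$ sum to at least $1-\gamma/2$, then $r_a^\gamma\le4r$.
\item If $\gamma\le(3D)^{-3}$, then $r_a^\gamma\ge r_a/4$.
\item As $q\to\infty$, $q^{-1}\log r_a^\gamma(\calE^{\otimes q})\to S(\calE):=\max_\sigma(-\tr X_\sigma\log X_\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) All eigenvalues of $X_{I/d_1}$ are at most $1/\ell$. This gives the first inequality and, through \eqref{eq:def}, $r_a^\gamma\ge(1-\gamma^b)\ell$. The remaining bounds follow from the definition and concavity of $x^a$.

(ii) In \eqref{eq:def} with $R=4r$, the largest $r$ eigenvalues contribute at most $(r/R)^{1-a}\le1/2$. The others contribute at most $1/2$.

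(iii) We have $0\le x^a-s^{a-1}\phi_s(x)\le s^a$. At $s=\gamma^b/r_a^\gamma\le2\gamma^b$, this gives $r_a^{1-a}\le(r_a^\gamma)^{1-a}+2D\sqrt\gamma$. The last term is at most $1/2$, and $r_a\ge1$.

(iv) Let $\sigma$ attain $S=S(\calE)$ and fix $\delta>0$. Eigenvalues of $X_\sigma^{\otimes q}$ below $e^{-q(S-\delta)}$ carry mass $1-o(1)$. For $R=e^{q(S-2\delta)}$, the sum in \eqref{eq:def} therefore tends to $1/\gamma>1$.

Conversely, optimality of $\sigma$ implies that every $\Gamma_\rho$ is supported on the support of $\Gamma_\sigma$ and satisfies $-\tr\Gamma_\rho\log\Gamma_\sigma\le S$. Given any input to $\calE^{\otimes q}$, measure $-\log\Gamma_\sigma$ successively on the $q$ factors of the corresponding state $\Gamma$. The outcomes are bounded and have conditional means at most $S$. By Azuma's inequality, their sum is at most $q(S+\delta)$ with probability $1-o(1)$, uniformly in the input. This event is a subspace of dimension at most $e^{q(S+\delta)}$. Apply (ii).
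\end{proof}

\subsection{Input design}

Define
\[
H_s(\sigma)=\trB\bigl(C_\calE^{1/2}w_s(\Gamma_\sigma)C_\calE^{1/2}\bigr).
\]
Then $\tr\rho H_s(\sigma)=\tr\Gamma_\rho w_s(\Gamma_\sigma)$, so $\tr\sigma H_s(\sigma)\le\pi(s)$. For admissible $\sigma$, the identity $\phi_s(WW^\dagger)=Ww_s(W^\dagger W)W^\dagger$ shows that $H_s(\sigma)=\tau_\sigma(\phi_s(X_\sigma))$. The first part of the next lemma is a Kiefer--Wolfowitz argument \cite{KW60}.

\begin{lemma}[Good inputs]\label{lem:design}
Let $s,\gamma>0$.
\begin{enumerate}
\item Some admissible $\sigma$ has $H_s(\sigma)\preceq3\pi(s)$ and $\tr\phi_s(X_\sigma)\ge\pi(s)/3$.
\item Some admissible $\sigma$ has $\tau_\sigma(X_\sigma^a)\preceq3r_a(\calE)^{1-a}$.
\item The map $\sigma\mapsto\log(H_s(\sigma)+\gamma)$ is operator convex.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\sigma_1$ maximize $\tr(I+\Gamma_\sigma/s)^a$. Differentiating towards any state $\rho$ gives $\tr\rho H_s(\sigma_1)\le\tr\sigma_1H_s(\sigma_1)\le\pi(s)$. Let $\sigma_2$ attain $\pi(s)$, and take $\sigma=(\sigma_1+\sigma_2+I/d_1)/3$. Since $\Gamma_\sigma\succeq\Gamma_{\sigma_j}/3$, monotonicity gives $w_s(\Gamma_\sigma)\preceq3w_s(\Gamma_{\sigma_1})$ and $\phi_s(\Gamma_\sigma)\succeq\phi_s(\Gamma_{\sigma_2})/3$.

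(ii) Divide the first bound of (i) by $s^{1-a}$ and let $s\to0$ along a convergent sequence of inputs. Here $s^{a-1}\phi_s(x)\to x^a$ uniformly and $s^{a-1}\pi(s)\le r_a^{1-a}$.

(iii) If $\Psi$ is completely positive and $\Psi(I)\succ0$, then $Q\mapsto\log\Psi(Q^{-1})$ is operator convex on positive definite matrices \cite[Lemma~3.19]{CO26}. It is also operator decreasing. Compose it with the operator concave map $Q(\sigma)=(I+\Gamma_\sigma/s)^{1-a}\oplus1$, taking $\Psi(Y\oplus y)=\trB(C_\calE^{1/2}YC_\calE^{1/2})+\gamma yI$.
\end{proof}

\subsection{Isotropic noise}

A random $D\times D$ matrix $N$ is \emph{$\eta$-isotropic} if
\[
\|\tr(MN)\|_{L^m}\le\eta\sqrt{m/D}\,\|M\|_2
\quad\text{for all deterministic $M$ and all }2\le m\le4D .
\]
Taking adjoints preserves $\eta$, and the parameters add under sums. Multiplication on either side by a deterministic matrix multiplies $\eta$ by its norm. If $G$ is Ginibre, then $G/\sqrt D$ is $C$-isotropic, also after any fixed set of entries is replaced by zeros.

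\begin{lemma}[Norms of isotropic noise]\label{lem:noise}
Let $N$ be $\eta$-isotropic, $\sigma$ admissible, and $W\succeq0$ deterministic. Then
\[
\bigl\|\,\|N\|\,\bigr\|_{L^{4D}}\le C\eta,\qquad
\bigl\|\,\|\tau_\sigma(NWN^\dagger)\|\,\bigr\|_{L^{d_1+d_2}}\le C\eta^2\bigl(\tr W+\ell\|W\|\bigr).
\]
\end{lemma}

\begin{proof}
The norm of a bilinear or sesquilinear form on $\Co^p\times\Co^{p'}$ is at most twice its maximum over a fixed set of $9^{2(p+p')}$ pairs of unit vectors \cite{Ver18}. Bounding the $4D$-th power of the maximum by a sum proves the first claim.

Next let $\Pi=\sum_iv_iv_i^\dagger$ be a projector of rank at most $\lceil\ell\rceil$. Then
\[
\|\tau_\sigma(N\Pi N^\dagger)\|^{1/2}=\sup_{h,y}\Bigl|\sum_i(y_i\otimes\sigma^{-1/2}h)^\dagger Nv_i\Bigr|,
\]
where $h\in\Co^{d_1}$ and $y=(y_i)$ are unit vectors, and $y$ has dimension at most $d_1+d_2$. Each form equals $\tr(MN)$ with $\|M\|_2^2\le3d_1$. Apply the net bound with moment $m=2(d_1+d_2)$. It shows that $\|\tau_\sigma(N\Pi N^\dagger)\|$ has $L^{d_1+d_2}$ norm at most $C\eta^2d_1m/D\le C\eta^2\ell$.

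Finally, sort the eigenvalues of $W$ decreasingly and split them into groups of $\lceil\ell\rceil$. Let $\Pi_j$ be the projector of group $j$ and $x_j$ its largest eigenvalue. Then $W\preceq\sum_jx_j\Pi_j$ and $\ell\sum_jx_j\le\ell\|W\|+\tr W$. The triangle inequality finishes the proof.
\end{proof}

\section{Upper bounds}\label{sec:ub}

\subsection{Estimation at a fixed input}

An \emph{$s$-pilot} for a state $X$ is a matrix $S$ with $\frac14(X+s)\preceq S\preceq4(X+s)$. Lemma~\ref{lem:batch} provides a procedure $\textsc{Batch}(S,s,n)$ that uses a pilot to estimate $X$ without bias. It takes $n$ copies in the incoherent model, and a Poisson number with mean $n$ in the coherent model.

Algorithm~\ref{alg:est} takes an input $\sigma$, a precision $\gamma$ and a guess $R$ for the effective rank. It uses a large absolute constant $K$. Powers of a matrix supported on a projector $P$ are taken on the range of $P$ and extended by zero. The algorithm also aborts if $S\not\succeq s_j/4$ in some round, or if $\widehat X_P$ (on the range of $P$) or $\widehat H+\gamma$ is not positive definite.

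\begin{algorithm}[ht]
\caption{$\Est(\sigma,\gamma,R)$}\label{alg:est}
$s\gets\gamma^b/R$;\quad $n\gets KDR^k/\gamma^2$;\quad $j_0\gets\lceil\log_2(1/s)\rceil$;\quad $S\gets2^{j_0}sI$\;
\For{$j=j_0,j_0-1,\dots,0$}{
$s_j\gets2^js$;\quad $n_j\gets\lceil2^{-j/2}n\rceil$\;
Measure the effect $(4S/s_j)^{a-1}$ on $n_j$ copies of $X_\sigma$, and abort if its frequency exceeds $2^{j+1}\gamma$\;
$\widehat X\gets\textsc{Batch}(S,s_j,n_j)$ on fresh copies of $X_\sigma$\;
\lIf{$j>0$}{$S\gets\widehat X+s_j$}
}
$P\gets$ spectral projector of $S$ on $[8s,\infty)$;\quad $\widehat X_P\gets P\widehat XP$\;
$\widehat Z\gets\widehat X\widehat X_P^{-1}\widehat X$;\quad $\widehat F\gets s^{1-a}\widehat X\widehat X_P^{a-2}\widehat X$\;
\Return $\widehat Z$ and $\widehat H=\tau_\sigma(\widehat F)+I-\tau_\sigma(\widehat Z)$\;
\end{algorithm}

\begin{proposition}[Estimate and error certificate]\label{prop:est}
There are absolute constants $K,C_0\ge1$ with the following property. Let $\sigma$ be admissible, $0<\gamma\le1/2$ and $R\ge\ell$. For every channel $\calE$, Algorithm~\ref{alg:est} makes $O(DR^k/\gamma^2)$ queries in expectation. Except with probability $10^{-(d_1+d_2)}$, both of the following hold.
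\begin{enumerate}
\item If $R\ge r_a^\gamma(\calE)$, it does not abort.
\item If it does not abort, then, with $H=H_s(\sigma)$,
\[
C_0^{-1}(H+\gamma)\preceq\widehat H+\gamma\preceq C_0(H+\gamma),\qquad
\dn{\Phi_\sigma(\widehat Z)-\calE}\le C_0\|H+\gamma\| .
\]
\end{enumerate}
\end{proposition}

Part (ii) holds even if the guess $R$ is too small. The proof is in Section~\ref{sec:tech}.

\subsection{Adaptive upper bound}

\begin{algorithm}[ht]
\caption{Tomography without a rank promise}\label{alg:main}
$T\gets\max\{1,\lceil\log_2d_1\rceil\}$\;
\For{$R=\ell,2\ell,4\ell,\dots$ up to $2D$, passing to the next value on any abort}{
$\rho_1\gets I/d_1$\;
\For{$j=1,\dots,T$}{
$\sigma_j\gets(\rho_j+I/d_1)/2$;\quad $(\widehat Z_j,\widehat H_j)\gets\Est(\sigma_j,\gamma,R)$\;
$\rho_{j+1}\gets z_j^{-1}\exp\bigl(\log\rho_j+\log(\widehat H_j+\gamma)\bigr)$, where $z_j$ normalizes the trace\;
}
$\bar\sigma\gets T^{-1}\sum_j\sigma_j$;\quad $(\widehat Z,\widehat H)\gets\Est(\bar\sigma,\gamma,R)$\;
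\lIf{$\|\widehat H+\gamma\|\le6C_0^3\gamma$}{\Return a channel nearest to $\Phi_{\bar\sigma}(\widehat Z)$ in diamond norm}
}
\Return an arbitrary channel\;
\end{algorithm}

\begin{theorem}\label{thm:ub}
Let $0<\gamma\le1/2$. For every channel $\calE$, with probability at least $9/10$, Algorithm~\ref{alg:main} has diamond error at most $12C_0^5\gamma$ and makes $O\bigl(D\,r_a^\gamma(\calE)^k\log(2d_1)/\gamma^2\bigr)$ queries.
\end{theorem}

Theorem~\ref{thm:intro-ub} follows with $c_1=1/(12C_0^5)$.

\begin{proof}
There are at most $2(d_1+d_2)^2$ calls to $\Est$. With probability at least $49/50$, all of them satisfy Proposition~\ref{prop:est}. Assume that they do.

\textbf{Accuracy.} If the stopping test passes, part (ii) gives $\dn{\Phi_{\bar\sigma}(\widehat Z)-\calE}\le6C_0^5\gamma$. Moving to a nearest channel at most doubles the error.

\textbf{Termination.} Suppose $R\ge r_a^\gamma(\calE)$. No call aborts, and $\pi(s)\le\gamma$ by \eqref{eq:pi}. We follow the potential argument of \cite[Proposition~3.21]{CO26}. The Golden--Thompson inequality and $\rho_j\preceq2\sigma_j$ give
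\[
z_j\le C_0\tr\rho_j(H_s(\sigma_j)+\gamma)\le3C_0\gamma .
\]
The logarithms of the updates telescope. Since $\log\rho_{T+1}\preceq0$,
\[
\sum_{j=1}^T\log(\widehat H_j+\gamma)\preceq\log d_1+T\log(3C_0\gamma).
\]
By Lemma~\ref{lem:design}(iii) and operator monotonicity of the logarithm,
\[
\log(H_s(\bar\sigma)+\gamma)\preceq\frac1T\sum_j\log(H_s(\sigma_j)+\gamma)\preceq\log(6C_0^2\gamma).
\]
Hence $\|H_s(\bar\sigma)+\gamma\|\le6C_0^2\gamma$, and the stopping test passes.

\textbf{Query complexity.} By Lemma~\ref{lem:rank}(i), the first guess that is at least $r_a^\gamma$ is at most $2r_a^\gamma\le2D$. The bounds on the expected costs of the stages up to this guess form a geometric series of the stated order. Markov's inequality converts this into a bound with probability $19/20$.
\end{proof}

\subsection{High precision}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The lower bounds follow from Theorem~\ref{thm:intro-lb} and Lemma~\ref{lem:rank}(iii).

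For the upper bounds, let the unknown channel $\calF$ lie in the ball, and denote its outputs by $X'_\rho$. Positive matrices satisfy $\|X^a-X'^a\|\le\|X-X'\|^a$ \cite[Theorem~X.1.1]{Bha97}. Thus $\|X_\rho^a-(X'_\rho)^a\|\le1/(3D)$ for every $\rho$, and $r_a(\calE)$ and $r_a(\calF)$ agree within a factor two.

Choose $\sigma$ for $\calE$ by Lemma~\ref{lem:design}(ii), and set $R=2r_a(\calE)$. Since $\tau_\sigma(I)\preceq3D$, the operator $H_s(\sigma)$ of $\calF$ at $s=\gamma^b/R$ satisfies
\[
H_s(\sigma)\preceq s^{1-a}\tau_\sigma\bigl((X'_\sigma)^a\bigr)\preceq\gamma R^{a-1}\bigl(3r_a(\calE)^{1-a}+1\bigr)\preceq4\gamma .
\]
One call to $\Est$ with $\gamma=\epsilon/(10C_0)$, followed by projection onto channels, therefore suffices. Stopping at twenty times the expected cost gives a fixed query budget. If the center is not known, first run Algorithm~\ref{alg:main} to error $(3D)^{-3}$ and use its output as the center. This costs $O(D^{10})$ queries.
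\end{proof}

\subsection{Technical lemmas}\label{sec:tech}

We use three known results.

\begin{fact}[Haar snapshots; {\cite[Lemma~2.10 and proof of Lemma~3.13]{CO26}}]\label{f:haar}
Measure a state $\rho$ on $\Co^D$ in a Haar-random basis, with outcome $\psi$, and put $Y=(D+1)\psi\psi^\dagger-I$. Then $\E Y=\rho$, and $\|\tr(MY)\|_{L^m}\le Cm\|M\|_2$ for all $M$ and $m\ge2$.
\end{fact}

\begin{fact}[Random purification; \cite{TWZ25}, {\cite[Theorem~1.1]{PSTW25}}]\label{f:pur}
For each $m$ there is a channel that maps $X^{\otimes m}$ to $\E_U(\kett{X^{1/2}U}\bbra{X^{1/2}U})^{\otimes m}$ for every state $X$ on $\Co^D$, where $U$ is a Haar unitary.
\end{fact}

\begin{fact}[Hansen \cite{Han80}]\label{f:hansen}
If $f\ge0$ is operator monotone on $[0,\infty)$, $X\succeq0$ and $\|V\|\le1$, then $Vf(X)V^\dagger\preceq f(VXV^\dagger)$.
\end{fact}

\begin{lemma}[One batch]\label{lem:batch}
Let $S$ be an $s$-pilot for $X$, and suppose that $\tr\phi_s(X)\le64\gamma$ and $n\gamma\ge D$. Put $\eta^2=D\gamma/(ns^2)$ if $a=1/3$ and $\eta^2=D/(ns)$ if $a=1/2$, and assume $\eta\le1$. In the corresponding model there is a procedure $\textsc{Batch}(S,s,n)$ whose output satisfies
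\[
\widehat X-X=s\Lambda^aN+\hc,\qquad\Lambda=I+X/s,
\]
where $N$ is $C\eta$-isotropic.
\end{lemma}

\begin{proof}
\textbf{Incoherent model.} We have $\Lambda\preceq4S/s\preceq16\Lambda$. For $j\ge0$, let $P_j$ be the spectral projector of $4S/s$ on $[8^j,8^{j+1})$. Set
\[
\Omega=\sum_j2^jP_j,\qquad F_j=\tfrac12\sum_{i\ge j}2^{j-i}P_i,\qquad \Pi_j=\tfrac12P_j+\sum_{i>j}P_i .
\]
Since $\Omega^3\asymp\Lambda$, operator monotonicity gives $\Omega^2\asymp\Lambda^{2/3}$. Consequently $\|\Lambda^{-1/3}\Omega\|\le C$ and $\tr\Omega^{-2}X\le C\gamma$.

As $\sum_jF_j^2\preceq I$, the $F_j$ can be completed to an instrument by one further outcome. Apply this instrument to a copy of $X$. On outcome $j$, take a Haar snapshot $Y$ of the remaining state and record $L=2^{2-j}\Pi_jYP_j$. On the further outcome, record $L=0$. Then
\[
\Omega\,\E L=\sum_j2^{2-j}\Omega\Pi_jF_jXF_jP_j=\sum_j\Pi_jXP_j ,
\]
so $\Omega\,\E L+\hc=X$. Let $\bar L$ be the average over $n$ copies, and output $\widehat X=\Omega\bar L+\hc$

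Outcome $j$ has probability $\tr F_j^2X\le4^j\tr\Omega^{-2}X\le C4^j\gamma$. By Fact~\ref{f:haar}, for $m\ge2$,
\[
\E|\tr(ML)|^m\le\sum_j4^j\gamma\,2^{-jm}\bigl(Cm\|P_jM\|_2\bigr)^m\le\gamma\,(Cm\|M\|_2)^m .
\]
Bernstein's inequality \cite[Theorems~2.3 and~2.10]{BLM13} now gives
\[
\|\tr M(\bar L-\E L)\|_{L^m}\le C\|M\|_2\bigl(\sqrt{\gamma m/n}+m/n\bigr).
\]
For $m\le4D\le4n\gamma$, the second term is at most twice the first. Take $N=s^{-1}\Lambda^{-1/3}\Omega(\bar L-\E L)$.

\textbf{Coherent model.} Draw $m$ from the Poisson law with mean $n$, and apply Fact~\ref{f:pur} to $m$ copies. Regard the result as a state in the bosonic Fock space over $\Co^{D\times D}$. A Haar unitary has a uniform global phase, so this state is the mixture over $U$ of the coherent states with amplitude $\sqrt nX^{1/2}U$. Heterodyne detection adds a Ginibre matrix to the amplitude. Its outcome can therefore be written $W=(\sqrt nX^{1/2}+G)U$ with $G$ Ginibre. Output $\widehat X=(WW^\dagger-D)/n$. The required identity holds with
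\[
N=\Lambda^{-1/2}\left(\frac{(X/s)^{1/2}G^\dagger}{\sqrt{ns}}+\frac{GG^\dagger-D}{2ns}\right).
\]
The matrix $G$ is $C\sqrt D$-isotropic. The Hanson--Wright inequality \cite{Ver18} gives $\|\tr M(GG^\dagger-D)\|_{L^m}\le C(\sqrt{mD}+m)\|M\|_2$, so $GG^\dagger-D$ is $CD$-isotropic. Thus $N$ is $C(\eta+\eta^2)$-isotropic.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
Write $X=X_\sigma$. The expected cost is $O(n+j_0)=O(n)$.

\smallskip\noindent\textbf{Step 1: the pilots.}
The initial $S$ is an $s_{j_0}$-pilot because $s_{j_0}\ge1$. Suppose $S$ is an $s_j$-pilot at the start of round $j$. The tested effect then has probability between $\tr\phi_{s_j}(X)/16$ and $\tr\phi_{s_j}(X)$. Also $n_j2^j\gamma\ge2^{j/2}KD$. By Chernoff's bound, except with probability $\exp(-c2^{j/2}KD)$, the test passes if $\tr\phi_{s_j}(X)\le2^j\gamma$ and fails if $\tr\phi_{s_j}(X)>64\cdot2^j\gamma$. When $R\ge r_a^\gamma$, the first case always applies, since $\phi_{s_j}\le2^j\phi_s$.

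If the test passes, Lemma~\ref{lem:batch} applies with parameters $s_j,2^j\gamma,n_j$ and with $\eta^2\le2^{-j/2}/K$. By Lemma~\ref{lem:noise}, $\|N\|\le1/4$ except with probability $(C2^{-j/2}/K)^{2D}$. Since $a\le1/2$, this implies
\[
\|(X+s_j)^{-1/2}(\widehat X-X)(X+s_j)^{-1/2}\|\le2\|N\|\le\tfrac12 .
\]
Hence $\widehat X+s_j$ is an $s_{j-1}$-pilot. The exceptional probabilities sum to at most $(C/K)^{2D}$.

Now condition on everything before the last batch. We may assume that $S$ is an $s$-pilot, that $\tr\phi_s(X)\le64\gamma$, and that $\widehat X-X=s\Lambda^aN+\hc$ with $N$ being $CK^{-1/2}$-isotropic.

\smallskip\noindent\textbf{Step 2: block diagonalization.}
Put $Q=I-P$ and $X_P=PXP$. The pilot inequalities give $X_P\succeq sP$ and $QXQ\preceq32sQ$. Hence $\|QXX_P^{-1}\|\le\|QX^{1/2}\|\,\|X^{1/2}X_P^{-1}\|\le6$. The matrix $M=I+QXX_P^{-1}$ and its inverse $I-QXX_P^{-1}$ thus have norm at most $7$. Moreover,
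\[
X=MX'M^\dagger,\qquad X'=X_P+Y,\qquad 0\preceq Y\preceq32sQ,
\]
where $Y$ is the Schur complement of $X_P$ in $X$.

Apply Fact~\ref{f:hansen} to $M/7$ and to $M^{-1}/7$. For every nonnegative operator monotone $f$, this gives
\begin{equation}\label{eq:hansen}
\tfrac1{49}f(X)\preceq Mf(X')M^\dagger\preceq49f(X).
\end{equation}
Let $\tau'(\cdot)=\tau_\sigma(M\cdot M^\dagger)$ and $F=s^{1-a}X_P^a$. Scalar comparison on the two blocks shows that $\phi_s(X')\asymp F+Y$. Taking $f=\phi_s$ in \eqref{eq:hansen}, we obtain
\begin{equation}\label{eq:HFY}
H\asymp\tau'(F+Y),\qquad\tr F\le C\gamma,\qquad\tau'(X')=I .
\end{equation}

Next take $f(x)=(1+x/s)^{2a}$ and put $\Lambda'=I+X'/s$. Then $\|\Lambda'^{-a}M^{-1}\Lambda^a\|\le7$. The transformed error is therefore
\[
E':=M^{-1}(\widehat X-X)(M^{-1})^\dagger=s\Lambda'^aN'+\hc,
\]
where $N'$ is $CK^{-1/2}$-isotropic. Deleting its $Q$-block leaves
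\[
L:=E'-QE'Q=FN_1+N_1^\dagger F,\qquad N_1=sF^{-1}\bigl(\Lambda'^aN'+N'^\dagger\Lambda'^aQ\bigr).
\]
The matrices $sF^{-1}\Lambda'^a$, $sF^{-1}$ and $\Lambda'^aQ$ have bounded norms, so $N_1$ is also $CK^{-1/2}$-isotropic.

\smallskip\noindent\textbf{Step 3: three noise bounds.}
Let $\Psi=F+\gamma X_P$ and $W=F^2\Psi^{-1}$. Then $\tr W\le\tr F\le C\gamma$, and
\[
\|W\|\le\sup_{x>0}\min\{s^{1-a}x^a,\ s^{2-2a}x^{2a-1}/\gamma\}=\gamma/R\le\gamma/\ell,
\]
with the supremum attained at $x=1/R$. Likewise $\tr(sP)\le\tr F\le C\gamma$ and $\ell s\le\gamma$. Apply Lemma~\ref{lem:noise} to $N_1$, $MN_1^\dagger$ and $MQN_1^\dagger$. Except with probability $(C/K)^{d_1+d_2}$,
\begin{equation}\label{eq:three}
\|N_1\|\le\tfrac14,\qquad
\tau'(N_1^\dagger WN_1)\preceq\tfrac{\gamma}{64},\qquad
\tau'(2sQN_1^\dagger PN_1Q)\preceq\tfrac\gamma{64}.
\end{equation}
For large $K$, the total exceptional probability is at most $10^{-(d_1+d_2)}$.

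\smallskip\noindent\textbf{Step 4: the outputs.}
Since $PM=P$, we have $\widehat X_P=X_P+PLP$. Also $F^2X_P^{-1}\preceq sP$, so $\|X_P^{-1/2}LX_P^{-1/2}\|\le2\|N_1\|$. This gives $\frac12X_P\preceq\widehat X_P\preceq\frac32X_P$.

Put $\Delta=QN_1^\dagger F$ and $U=\Delta\widehat X_P^{-1}\Delta^\dagger$. Then $\widehat XP=M(\widehat X_P+\Delta)$, and expanding $\widehat Z$ gives the exact identity
\begin{equation}\label{eq:exact}
\widehat Z-X=M(-Y+L+U)M^\dagger .
\end{equation}
We have $0\preceq U\preceq2sQN_1^\dagger PN_1Q$. Completing a square gives $\pm L\preceq L_+:=\Psi/8+8N_1^\dagger WN_1$. By \eqref{eq:HFY} and \eqref{eq:three},
\[
\tau'(U)\preceq\gamma/64,\qquad\tau'(L_+)\preceq\tau'(F)/8+\gamma/4 .
\]
The diamond-norm bound follows from \eqref{eq:diamond} with the majorant $M(Y+L_++U)M^\dagger$.

Finally, $\widehat F=M(B_1+B_2)(B_1+B_2)^\dagger M^\dagger$, where
\[
B_1=s^{(1-a)/2}\widehat X_P^{a/2},\qquad B_2=s^{(1-a)/2}\Delta\widehat X_P^{a/2-1}.
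\]
Operator monotonicity gives $\frac12F\preceq B_1B_1^\dagger\preceq\frac32F$, and $\widehat X_P\succeq sP/2$ gives $B_2B_2^\dagger\preceq2U$. So $F'=(B_1+B_2)(B_1+B_2)^\dagger$ satisfies $F/4-2U\preceq F'\preceq3F+4U$. By \eqref{eq:exact}, $\widehat H=\tau'(F'+Y-L-U)$. Therefore
\[
\tfrac18\bigl(\tau'(F+Y)+\gamma\bigr)\preceq\widehat H+\gamma\preceq4\bigl(\tau'(F+Y)+\gamma\bigr).
\]
With \eqref{eq:HFY}, this proves (ii). It also shows that the positivity checks pass, which completes (i).
\end{proof}

\section{Lower bounds}\label{sec:lb}

For $0<\gamma\le1/2$ and $0<\gamma'<1/10$, let $\calN$ be the set of channels $\calF$ with
\begin{equation}\label{eq:class}
\dn{\calF-\calE}\le\gamma,\qquad
\operatorname{rank}C_\calF\le\operatorname{rank}C_\calE,\qquad
r_a^{10\gamma'}(\calF)\le100\,r_a^{\gamma'}(\calE).
\end{equation}
For $\gamma'=c_1\epsilon/10$, the last condition bounds the cost in Theorem~\ref{thm:intro-ub} on all of $\calN$ in terms of $\calE$ alone.

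\begin{theorem}\label{thm:lb}
There are absolute constants $c,C_1,C_2>0$ with the following property. Let $\calE$ be any channel with $d_2\ge2$, let $\gamma,\gamma'$ be as above, and put $R=r_a^\gamma(\calE)$. In the coherent model, assume $R\ge C_2d_1/d_2$. Then learning $\calN$ to error $\gamma/C_1$ requires at least $cDR^k/\gamma^2$ queries.
\end{theorem}

Theorem~\ref{thm:intro-lb} follows with $\gamma=C_1\epsilon$.

\subsection{Main proof}

\paragraph{The local family.}
Put $s=\gamma^b/R$, so that $\pi(s)=\gamma$, and take $\sigma$ from Lemma~\ref{lem:design}(i). We write matrices in an eigenbasis $u_1,\dots,u_D$ of $X=X_\sigma$, with eigenvalues $\lambda_i$. Define diagonal matrices $w,t,f$ by
\[
w_i=w_s(\lambda_i),\qquad t_i=\sqrt{\lambda_i}\,w_i\,\mathbf 1\{\lambda_i\le144/R\},\qquad f_i=t_i\sqrt{\lambda_i}.
\]
Indices with $\lambda_i>144/R$ have $w_i\le\gamma/12$, so they contribute at most $\gamma/12$ to $\tr\phi_s(X)$. It follows that
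\begin{equation}\label{eq:f}
p:=\tr f\in[\gamma/4,\gamma],\qquad f_i\le12\gamma/R,\qquad t_i^2=f_iw_i .
\end{equation}
The two exponents enter through the inequalities
\begin{equation}\label{eq:key}
f_it_i^2\le s^2\quad(a=1/3),\qquad\qquad t_i^2\le s\quad(a=1/2).
\end{equation}

Let the environment be $\mathrm E=\Co^D$. For $V=\sum_iV_i\otimes|i\rangle:\mathrm A\to\mathrm B\otimes\mathrm E$, define the $D\times D$ matrix $[V]=\sum_i\sigma^{1/2}\kett{V_i}u_i^\dagger$. This correspondence is a linear bijection. A channel with dilation $V$ has output $[V][V]^\dagger$ at $\sigma$, and \eqref{eq:vec} gives
\begin{equation}\label{eq:dict}
\tau_\sigma([V][V']^\dagger)=(V'^\dagger V)^{\mathrm T},\qquad
[V\alpha]=\sigma^{1/2}\alpha^{\mathrm T}\sigma^{-1/2}[V],\qquad
\|[V]\|_2\le\|V\| .
\end{equation}
A diagonal matrix acting on $\mathrm E$ multiplies $[V]$ on the right.

Let $G$ be a $D\times D$ Ginibre matrix and $N=G/\sqrt D$. For a small constant $\mu>0$, define
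\[
[V_0]=X^{1/2},\qquad[\Xi]=Nt,\qquad J=\Xi V_0^\dagger-V_0\Xi^\dagger,\qquad V_u=e^{u\mu J}V_0\quad(0\le u\le1).
\]
Then $V_0$ is a dilation of $\calE$, and each $V_u$ is an isometry. Let $\calE_G$ be the channel with dilation $V_1$.

The unknown channel $\calF$ has dilation $V_1U$. In the incoherent model, $U=I$. In the coherent model, $U$ is the unitary polar factor of $I+\kappa G_0$, where $G_0$ is an independent $d_1\times d_1$ Ginibre matrix and $\kappa=\mu^3\gamma/\sqrt{d_1}$. We also put
\begin{equation}\label{eq:L}
\xi^2=\frac{\|\tau_\sigma(NfN^\dagger)\|}\gamma,\qquad
A=\trB(fN^\dagger)\sigma^{-1},\qquad L(G)=(Nf-AX)+\hc
\end{equation}
Call the parameters \emph{regular} if $\calF\in\calN$, $\xi\le\mu^{-1/4}$ and $\|U-I\|\le\mu^2\gamma$. Until $\mu$ is fixed, and in all the lemmas below, constants do not depend on $\mu$.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Suppose a protocol learns $\calN$ to error $\mu^2\gamma$. Repeat it $O(\log(1/\mu))$ times and select an output within $2\mu^2\gamma$ of a majority of the outputs. The new protocol has error $3\mu^2\gamma$ with probability $1-\mu$. Let $n$ be its number of queries and $Z$ its transcript on $\calF$. Define
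\[
\calM=\E\bigl\|\E[N\mid Z]\,f^{1/2}\bigr\|_2^2 .
\]

\textbf{Information required for reconstruction.}
Given $Z$, draw a second, conditionally independent copy of the parameters from the posterior, and mark it with a prime. By Lemma~\ref{lem:regular}, with probability $1-C\mu$ both copies are regular and the output is within $3\mu^2\gamma$ of both channels. On that event, Lemma~\ref{lem:size} gives
\[
\mu\|L(G)-L(G')\|_1\le6\mu^2\gamma+4\mu^2\gamma+16\mu^{3/2}\gamma .
\]
Let $\Theta=\chi\circ N$ be the entrywise product of $N$ with the mask of Lemma~\ref{lem:corr}. The $L^4$ norms of $\|\Theta\|$ and $\|L(G)\|_1$ are at most $C$ and $C\gamma$, by Lemmas~\ref{lem:noise} and~\ref{lem:size}. Using H\"older's inequality off the event, we obtain
\[
\bigl|\E\tr\Theta^\dagger(L(G)-L(G'))\bigr|\le C\sqrt\mu\,\gamma .
\]
On the other hand, Lemma~\ref{lem:corr} gives $\E\tr\Theta^\dagger L(G)\ge\gamma/16$. By conditional independence, it also gives
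\[
\bigl|\E\tr\Theta^\dagger L(G')\bigr|=\bigl|\E\tr(\chi\circ\E[N\mid Z])^\dagger L(G')\bigr|\le C\sqrt{\gamma\calM}.
\]
Fix $\mu$ to be a small enough absolute constant, and set $C_1=\mu^{-2}$. The last three bounds imply $\calM\ge c\gamma$.

\textbf{Information available from the transcript.}
In the incoherent model, Lemma~\ref{lem:inc} gives $\calM\le Cns^2/D$. As $s^2=\gamma^3/R^2$, we get $n\ge cDR^2/\gamma^2$.

In the coherent model, Lemma~\ref{lem:coh} gives $\calM\le C\gamma(ns/D+C_2^{-2}\mu^{-6})$. For large $C_2$, the second term is negligible. As $s=\gamma^2/R$, we get $n\ge cDR/\gamma^2$.
\end{proof}

\subsection{Technical lemmas}

\subsubsection{Geometry of the family}

\begin{lemma}[Linearization]\label{lem:size}
We have $\|\xi\|_{L^6}\le C$ and $\dn{\calE_G-\calE}\le8\gamma(\mu\xi+\mu^2\xi^2)$. The output $X_G$ of $\calE_G$ at $\sigma$ satisfies $\|X_G-X-\mu L(G)\|_1\le8\gamma\mu^2\xi^2$. Moreover,
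\[
\|\Xi\|\le\sqrt\gamma\,\xi,\qquad\|AX^{1/2}\|_2\le2\gamma\xi,\qquad\|L(G)\|_1\le8\gamma\xi .
\]
\end{lemma}

\begin{proof}
The moment bound follows from Lemma~\ref{lem:noise}, \eqref{eq:f} and $R\ge\ell/2$. By \eqref{eq:dict},
\[
\|w^{-1/2}\Xi\|^2=\gamma\xi^2,\qquad\|w^{1/2}V_0\|^2=\|H_s(\sigma)\|\le3\gamma .
\]
Hence $\|\Xi\|\le\sqrt\gamma\xi$. Inserting $w^{-1/2}w^{1/2}$ on $\mathrm E$ bounds both $\|\Xi^\dagger V_0\|$ and the diamond norm of $\rho\mapsto\tr_{\mathrm E}\Xi\rho V_0^\dagger$ by $2\gamma\xi$.

Since $JV_0=\Xi-V_0\Xi^\dagger V_0$, the derivative of $\calE_G$ in $\mu$ at zero has diamond norm at most $8\gamma\xi$. The Taylor remainder is at most $\frac12(2\mu\|J\|)^2\le8\gamma\mu^2\xi^2$. Finally, \eqref{eq:dict} gives $[V_0\Xi^\dagger V_0]=AX^{1/2}$. This bounds $\|AX^{1/2}\|_2$ and identifies the derivative of $X_G$ as $L(G)$.
\end{proof}

\begin{lemma}[Regularity]\label{lem:regular}
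For small $\mu$, the parameters are regular with probability at least $1-C\mu$.
\end{lemma}

\begin{proof}
The polar factor is a nearest unitary, so $\|U-I\|\le2\kappa\|G_0\|$. By Markov's inequality, $\xi\le\mu^{-1/4}$ and $\|U-I\|\le\mu^2\gamma$ with probability $1-C\mu$. On this event, $\dn{\calF-\calE}\le\gamma$ by Lemma~\ref{lem:size}.

The other conditions in \eqref{eq:class} are unaffected by $U$. From $V_1=V_0+\mu\int_0^1JV_u\,du$, we have on the same event
\[
V_1=V_0\alpha_1+\Xi\alpha_2,\qquad\|\alpha_1\|\le2,\quad\|\alpha_2\|\le\mu .
\]
Both terms use only the environment indices with $\lambda_i>0$. This proves the rank condition.

Let $\pi(s')=\gamma'$, and abbreviate $\phi=\phi_{s'}$ and $v=w_{s'}(X)$. For any input $\rho$, the environment state $\trB V_1\rho V_1^\dagger$ is at most $Y_1+Y_2$, where
\[
Y_1=2\trB V_0\alpha_1\rho\alpha_1^\dagger V_0^\dagger,\qquad Y_2=2\trB\Xi\alpha_2\rho\alpha_2^\dagger\Xi^\dagger .
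\]
The function $\tr\phi$ is monotone, concave and, by Rotfel'd's inequality \cite[Theorem~IV.2.14]{Bha97}, subadditive. We have $\tr\phi(Y_1)\le8\gamma'$. Viewing $X$ as a diagonal matrix on $\mathrm E$ and using $\phi'\le w_{s'}$,
\[
\tr\phi(Y_2)\le\tr\phi(X+Y_2)\le\gamma'+\tr vY_2\le\gamma'+2\mu^2\|\tau_\sigma(Nt^2vN^\dagger)\| .
\]
Now $t_i^2v_i\le\phi(\lambda_i)$, and $t_i=0$ unless $\lambda_i\le288/\ell$. So $\tr t^2v\le\gamma'$, and Lemma~\ref{lem:rank}(i) gives $\ell\|t^2v\|\le288\,w_{s'}(1/\ell)\le288\gamma'$. By Lemma~\ref{lem:noise}, the last term in the display is at most $\gamma'$ except with probability $C\mu^2$. The function $\pi$ of $\calF$ is then at most $10\gamma'$ at $s'$. By \eqref{eq:pi}, $r_a^{10\gamma'}(\calF)\le10^br_a^{\gamma'}(\calE)$.
\end{proof}

The entry $(j,i)$ of $L(G)$ contains contributions from both indices. The following mask keeps the entries where the contribution of $i$ is not dominated.

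\begin{lemma}[Correlation]\label{lem:corr}
Let $\psi=f+pX$ and $\chi_{ji}=\mathbf 1\{\psi_i+\psi_j\le16f_i\}$. Then $\E\tr(\chi\circ N)^\dagger L(G)\ge p/4$. For every matrix $M$,
\[
|\tr(\chi\circ M)^\dagger L(G)|\le40\sqrt\gamma\,\xi\,\|Mf^{1/2}\|_2 .
\]
\end{lemma}

\begin{proof}
Only the complex-linear part $Nf-X\sigma^{-1}\trB(Nf)$ of $L(G)$ correlates with $N$. Evaluating it on the matrix units $u_ju_i^\dagger$ gives
\[
\E\tr(\chi\circ N)^\dagger L(G)=\frac1D\sum_{i,j}\chi_{ji}f_i(1-e_{ji}),\qquad
e_{ji}=\lambda_j\|\sigma^{-1/2}\trB(u_ju_i^\dagger)\|_2^2\ge0 .
\]
Write $u_i=\kett{O_i}$ and $\sqrt{\lambda_j}\sigma^{-1/2}u_j=\kett{K_j}$. The $K_j$ are Kraus operators of $\calE$, so
\[
\sum_je_{ji}=\sum_j\|O_i^\dagger K_j\|_2^2\le\sum_j\|K_j\|_2^2=d_1 .
\]
The terms $e_{ji}$ thus cost at most $p/d_2\le p/2$. The mask costs at most $(16D)^{-1}\sum_{i,j}(\psi_i+\psi_j)=p/4$. At least $p/4$ remains.

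For the second claim, write $L(G)=W\psi^{1/2}+\hc$ with $W=(Nf-AX)\psi^{-1/2}$, inverting on the support. By \eqref{eq:dict}, \eqref{eq:f} and Lemma~\ref{lem:size},
\[
\|W\|_2\le\|Nf^{1/2}\|_2+p^{-1/2}\|AX^{1/2}\|_2\le5\sqrt\gamma\,\xi .
\]
The definition of $\chi$ bounds both $\|(\chi\circ M)\psi^{1/2}\|_2$ and $\|\psi^{1/2}(\chi\circ M)\|_2$ by $4\|Mf^{1/2}\|_2$. Apply Cauchy--Schwarz.
\end{proof}

\subsubsection{Information bounds}

Let $g$ range over the $2D^2$ real coordinates of $G$, each of variance $1/2$. Put $f_g=f_i$ when $g$ lies in column $i$. Then
\begin{equation}\label{eq:M}
\calM=\frac1D\sum_gf_g\|\E[g\mid Z]\|_{L^2}^2,\qquad
\partial_gV_1=\mu\int_0^1e^{(1-u)\mu J}(\partial_gJ)V_u\,du .
\end{equation}
For a bounded function $h$, let $\varphi$ be the conditional expectation of $h(Z)$ given the parameters. It is a polynomial in the real and imaginary parts of $V_1U$, which justifies the integrations by parts below.

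\begin{lemma}[Incoherent protocols]\label{lem:inc}
For an incoherent protocol with $n$ queries, $\calM\le12ns^2/D$.
\end{lemma}

\begin{proof}
Let $I_g$ be the Fisher information of $Z$ in the coordinate $g$. Gaussian integration by parts and Cauchy--Schwarz give $2\E[g\,h(Z)]=\E\partial_g\varphi\le\|h(Z)\|_{L^2}\sqrt{\E I_g}$. Hence $\|\E[g\mid Z]\|_{L^2}^2\le\E I_g/4$.

Fix a history. As a function of the dilation $V$, the next outcome has density $q_y=\sum_i\bbra{V_i}T_y\kett{V_i}$. Its Euclidean gradient satisfies
\[
\|\nabla_Vq_y\|_2^2=4\sum_i\bbra{V_i}T_y^2\kett{V_i}\le4q_y\tr T_y .
\]
The real-linear map $(x_g)\mapsto\sum_gx_g\sqrt{f_g}\,\partial_g\Xi$ has squared norm at most $(3d_1/D)\max_if_it_i^2\le3s^2/d_2$, by admissibility and \eqref{eq:key}. By \eqref{eq:M}, the derivative of $\Xi\mapsto V_1$ has norm at most $2$. Both bounds refer to Hilbert--Schmidt norms. So
\[
\sum_gf_g\int\frac{(\partial_gq_y)^2}{q_y}\,d\nu\le\frac{12s^2}{d_2}\cdot4d_2=48s^2 .
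\]
Conditional scores have mean zero, so Fisher information adds over adaptive rounds. Thus $\sum_gf_gI_g\le48ns^2$.
\end{proof}

\begin{lemma}[Coherent protocols]\label{lem:coh}
Let $\omega=d_1/(d_2R)\le1$. For a coherent protocol with $n$ queries,
\[
\calM\le C\gamma\left(\frac{ns}D+\frac{\omega^2}{\mu^6}\right).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: compensating the derivative.}
Put $M_0=I+\kappa G_0$ and $\beta_g=-V_1^\dagger\partial_gV_1$. The matrix $\beta_g$ is skew-Hermitian and depends only on $G$. Let $\mathcal D_g$ be the vector field that moves $g$ at unit speed and moves $M_0$ with velocity $\beta_gM_0$. Its flow multiplies $M_0$ on the left by unitaries. It therefore preserves Lebesgue measure and invertibility of $M_0$, and $\mathcal D_gU=\beta_gU$. For $V=V_1U$, we get
\[
\dot V_g:=\mathcal D_gV=(I-V_1V_1^\dagger)(\partial_gV_1)U,\qquad V^\dagger\dot V_g=0 .
\]
The prior density is proportional to $\exp(-\|G\|_2^2-\|M_0-I\|_2^2/\kappa^2)$. Integrating by parts along the flow yields
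\begin{equation}\label{eq:ibp}
2\E[g\,h(Z)]=\E\,\mathcal D_g\varphi+\frac2\kappa\,\E\bigl[h(Z)\operatorname{Re}\tr(\beta_gG_0)\bigr].
\end{equation}

\textbf{Step 2: linear growth.}
Purify the protocol and keep the environment of every query. Let $\Psi$ be the final vector. Its derivative $\mathcal D_g\Psi$ is a sum of $n$ terms, one for each query. They are mutually orthogonal, since the inner product of two terms contains $V^\dagger\dot V_g$ or its adjoint at the later query. Hence $\|\mathcal D_g\Psi\|^2=\sum_{j=1}^n\tr\rho_j\dot V_g^\dagger\dot V_g$, where the input marginals $\rho_j$ are the same for all coordinates $g$.

Cauchy--Schwarz gives $|\E\,\mathcal D_g\varphi|\le2\|h(Z)\|_{L^2}(\E\|\mathcal D_g\Psi\|^2)^{1/2}$. Also $G_0$ is independent of $\beta_g$. Optimizing over $h$ in \eqref{eq:ibp} and summing over $g$, we find
\begin{equation}\label{eq:two}
D\calM\le Cn\,\E\Bigl\|\sum_gf_g(\partial_gV_1)^\dagger\partial_gV_1\Bigr\|+\frac C{\kappa^2}\,\E\sum_gf_g\|\beta_g\|_2^2 .
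\end{equation}

\textbf{Step 3: the two sums.}
Write $\Xi_g=\partial_g\Xi$. For $g$ in column $i$, its only nonzero Kraus component is $t_iO(\sigma^{\mathrm T})^{-1/2}/\sqrt D$, where $O$ runs over a real orthonormal basis of $\Co^{d_2\times d_1}$. By \eqref{eq:f} and \eqref{eq:key},
\[
\sum_gf_g\Xi_g^\dagger\Xi_g=\frac{2\tr(ft^2)}{d_1}(\sigma^{\mathrm T})^{-1}\preceq6\gamma s,\qquad
\sum_gf_g\Xi_g\Xi_g^\dagger=\frac{2\tr\sigma^{-1}}D\,I_{\mathrm B}\otimes ft^2\preceq72\gamma s\omega .
\]
We have $(\partial_gJ)^\dagger\partial_gJ\preceq2V_0\Xi_g^\dagger\Xi_gV_0^\dagger+2\Xi_g\Xi_g^\dagger$. By \eqref{eq:M} and operator convexity of $Y\mapsto Y^\dagger Y$, the first sum in \eqref{eq:two} has norm at most $C\gamma s$.

Next, $\beta_g=-\mu\int_0^1V_u^\dagger(\partial_gJ)V_u\,du$, so $\|\beta_g\|_2^2\le4\int_0^1\|V_u^\dagger\Xi_g\|_2^2\,du$. The second sum is therefore at most $Cd_1\gamma s\omega$. Finally, $d_1s/(D\kappa^2)=\omega/\mu^6$. Substituting into \eqref{eq:two} proves the lemma.
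\end{proof}

\end{document}
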